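# Sharing Unlabeled Data in Offline Imitation Learning: The Minimax Rate for Optimal Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitation learning from demonstrations alone has error quadratic in the horizon. Demonstrations are expensive, whereas trajectories without rewards or expert actions are cheap. We determine how much such unlabeled data helps. Consider an unknown MDP with $S$ states and horizon $H$, $N_1$ demonstrations of a deterministic optimal expert, and $N_2$ unlabeled trajectories that cover the expert with coefficient $C\ge2$. We give the minimax suboptimality for all $N_1,N_2$, up to logarithmic factors. For $N_1\ge SH$ it is

$$\frac{SH}{N_1}\Big(1+H\min\Big\{1,\sqrt{CN_1/N_2}\Big\}\Big).$$

Thus about $CH^2$ unlabeled trajectories per demonstration are necessary and sufficient to remove error compounding. The upper bound adapts pessimistic reward relabeling to a setting where no reward is ever observed. It is a statistical result, and the algorithm is not computationally efficient.

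## 1 Introduction

Imitation learning is used when good behavior is easier to demonstrate than to specify by a reward. Its basic difficulty is that one wrong action can spoil the rest of an episode (Ross & Bagnell, 2010). With $N_1$ demonstrations and no other data, the minimax error is of order $SH^2/N_1$, even if the expert is optimal (Rajaraman et al., 2020).

Information about the dynamics helps. With exactly known transitions, the error falls to $SH^{3/2}/N_1$. Rajaraman et al. (2021) asked whether optimality of the expert lowers it further. They obtained improvements for one four-state example and for three-state MDPs with terminal rewards. Chang et al. (2021) replaced known transitions by an offline dataset that covers the expert, at the price of slow rates in both sample sizes. These works leave the following question open.

*What is the smallest achievable error when an optimal expert is imitated from $N_1$ demonstrations and $N_2$ unlabeled trajectories?*

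Our starting point is the data-sharing method of Lai, Chang & Wu (2025), which builds on Hu et al. (2023). A small labeled dataset determines which rewards are plausible. The learner is pessimistic over these rewards and runs pessimistic value iteration on the relabeled data. The labeled sample then enters the error with only one factor of $H$. We obtain the same division of work when the labels are expert actions. Our contributions are as follows.

- **The complete minimax rate.** We prove upper and lower bounds that match in $S,H,C,N_1,N_2$ up to logarithms, with no minimum sample size.
- **Reward confidence from actions.** We test candidate rewards on time intervals of every scale. An interval of length $\ell$ costs $\tilde O(S\ell/N_1)$ times the reward range, so the total is linear in $H$.
- **Relabeling that absorbs model error.** We allow candidate rewards to exceed 1. One candidate then cancels most of the error in the estimated transitions, and the demonstrations correct both errors together. This gives a term of order $(N_1N_2)^{-1/2}$ in place of $N_2^{-1/2}$.
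- **A fast rate in both datasets.** For $\varepsilon\le1$, it suffices to have $\tilde O(SH/\varepsilon)$ demonstrations and $\tilde O(CSH^3/\varepsilon)$ unlabeled trajectories.

## 2 Related Works

Table 1 lists the closest guarantees. The earlier upper bounds do not assume an optimal expert. Without that assumption, error $\Omega(H^{3/2}/N_1)$ occurs with constant probability even for known transitions (Rajaraman et al., 2021).

**Table 1.** Suboptimality up to logarithms, for $N_1\ge SH$ and $N_2\ge CN_1$.

| Method | Information on dynamics | SubOpt |
|---|---|---|
| Behavior cloning (Rajaraman et al., 2020) | none | $SH^2/N_1$ |
| Mimic-MD (Rajaraman et al., 2020) | exact transitions | $SH^{3/2}/N_1$ |
| MILO (Chang et al., 2021) | offline data | $N_1^{-1/2}+N_2^{-1/2}$, other factors omitted |
| MB-TAIL (Xu et al., 2023) | $N_2$ online episodes | $SH^{3/2}/N_1+\sqrt{S^2AH^3/N_2}$ |
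| This paper, upper and lower bound | offline data | $SH/N_1+SH^2\sqrt{C/(N_1N_2)}$ |

### 2.1 Imitation Learning

Optimizing against the worst plausible reward goes back to Syed & Schapire (2007). Rajaraman et al. (2021) formulate it with a data-dependent reward set. Joshi et al. (2025) obtain the rate $\log|\mathcal R|/N_1$ for optimal demonstrators in contextual bandits with reward class $\mathcal R$. A bound of that form does not remove compounding here, because returns have range $H$ and the reward class has at least $SH$ parameters.

### 2.2 Offline Learning and Data Sharing

Pessimistic value iteration (PEVI) is due to Jin et al. (2021). With observed rewards, the minimax offline rate is $\tilde\Theta(\sqrt{CSH^3/N_2})$ (Xie et al., 2021; Li et al., 2024).

Lai et al. (2025) avoid a covering argument by splitting the data into $H$ folds, which costs a factor $\sqrt H$. We keep the cover and spread its cost over the states (Lemma A.1).

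Our proofs also borrow the total-variance argument of Azar et al. (2013), the clipped occupancies of Huang et al. (2023), and the stopping-time decomposition of Calderón & Zygmund (1952).

## 3 Background

### 3.1 Episodic Markov Decision Process

The MDP has $S$ states, $A$ actions, horizon $H$, transitions $P_h$ and rewards $r_h^*\in[0,1]$. Both $P$ and $r^*$ are unknown. The initial state $s_1$ is fixed; a random initial state can be modeled by one extra step. Policies are Markov and may be randomized.

Let $V^*,Q^*$ be the optimal value functions, and set

$$\Delta^*=V^*-Q^*,\qquad \operatorname{SubOpt}(\pi)=V_1^*(s_1)-V_1^\pi(s_1).$$

For a sequence $W=(W_h)$ of state functions, $(PW)_h(s,a)$ and $\operatorname{Var}_P(W)_h(s,a)$ denote the mean and variance of $W_{h+1}$ under $P_h(\cdot\mid s,a)$. We write

$$\langle\mu,f\rangle=\sum_{h,s,a}\mu_h(s,a)f_h(s,a).$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

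### 3.2 Assumption on the Data

The dataset $\mathcal D_1$ contains $N_1\ge1$ trajectories of a deterministic expert $\pi^E$. The dataset $\mathcal D_2$ contains $N_2\ge1$ trajectories of an unknown behavior policy. All trajectories are independent, and none includes rewards. Let $d$ and $d^b$ be the state-action occupancies of the two policies, and let $\sigma=\operatorname{SubOpt}(\pi^E)$.

**Assumption 3.1.** For a known $C$, we have $d_h(s,a)\le C\,d^b_h(s,a)$ for all $h,s,a$.

Our rate is

$$\mathfrak R=\min\Big\{H,\frac{SH}{N_1}\Big\}+H\sqrt{p\min\{p,q\}},\qquad p=\min\Big\{1,\frac{SH}{N_1}\Big\},\quad q=\frac{CSH}{N_2}.$$

Behavior cloning attains it when $q\ge p$, so the constructions below are for $q<p$. For $\delta\in(0,1)$, set

$$\iota=\log\frac{64SAH^2N_1N_2}{\delta},\quad L=1+\lceil\log_2H\rceil,\quad \omega=\frac{4C\iota}{N_2},\quad \theta=\frac{\sqrt{q/p}}{4H}.$$

Let $\lambda=1+\theta H^2$ if $N_1>SH$, and $\lambda=1$ otherwise. Define also

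$$\kappa=15\lambda\iota,\qquad \xi=34\omega SH\iota,\qquad \zeta=\xi/\theta,\qquad \chi=\kappa LSH\iota/N_1.$$

Substitution gives

$$H\xi\le\frac\zeta4,\qquad \zeta=544\iota^2H\sqrt{pq},\qquad \chi\le15L\iota^2\Big(\frac{SH}{N_1}+H\sqrt{pq}\Big).\tag{1}$$

### 3.3 Pessimistic Value Iteration and Flows

Let $n_h(s,a)$ count visits in $\mathcal D_2$, and let $n^+=\max\{n,1\}$. Let $\widehat P$ be the empirical transition kernel of $\mathcal D_2$, taken to be uniform where $n=0$. Define the penalty

$$b=\min\{H,\iota/(\theta n^+)\}.$$

Labeling $\mathcal D_2$ with a reward $r$ and running PEVI gives

$$V^r_{H+1}=0,\qquad Q^r=r-b+\widehat PV^r,\qquad V_h^r(s)=\max\{0,\max_aQ_h^r(s,a)\}.\tag{2}$$

Write $\Delta^r=V^r-Q^r$ for the gaps. The finite set $\mathcal R$ of *candidates* consists of all $r$ with entries in $[0,\lambda]\cap N_1^{-1}\mathbb Z$ and $V^r\le H$. It contains $r=0$, and every candidate has $0\le\Delta^r\le2H$.

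A *flow* for a kernel $P'$ is a nonnegative array $\mu$ satisfying

$$\sum_a\mu_h(s,a)\le\nu_h(s),\qquad \nu_1=\delta_{s_1},\qquad \nu_{h+1}=\sum_{s,a}\mu_h(s,a)P'_h(\cdot\mid s,a).$$

It is an occupancy measure that may discard mass. Put $l_h(s)=\nu_h(s)-\sum_a\mu_h(s,a)$ and $\operatorname{leak}(\mu)=\sum_{h,s}l_h(s)$. Whenever $W_{H+1}=0$, telescoping gives

$$W_1(s_1)=\langle\mu,W-P'W\rangle+\sum_{h,s}l_h(s)W_h(s).\tag{3}$$

The policy of a flow is $\pi_h(a\mid s)\propto\mu_h(s,a)$, chosen arbitrarily at states with zero mass. A flow is *admissible* if

$$\sum_a\frac{\mu_h(s,a)}{n_h^+(s,a)}\le2\omega\quad\text{for all }h,s.$$

## 4 Data Sharing without Reward Labels

The demonstrations assign each candidate a score $\widehat\Phi(r)$, which measures the evidence against it. The learner then looks for a flow with small gaps under every candidate of low score.

**Algorithm 1.**

1. If $q\ge p$, return any policy that copies the expert at the pairs $(h,s)$ seen in $\mathcal D_1$.
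2. For every $r\in\mathcal R$, label $\mathcal D_2$ with $r$ and compute $\Delta^r$ by (2).
3. Compute $\widehat\Phi(r)$ from $\mathcal D_1$ as in Section 4.1.
4. Among admissible $\widehat P$-flows, find a minimizer $\widehat\mu$ of
$$\Psi(\mu)=\max_{r\in\mathcal R}\big\{\langle\mu,\Delta^r\rangle-4\widehat\Phi(r)\big\}+H\operatorname{leak}(\mu).$$
5. Return the policy $\widehat\pi$ of $\widehat\mu$.

Step 4 is a linear program with exponentially many constraints.

### 4.1 Pessimistic Reward Estimation from Actions

Build a binary tree of intervals with root $[H]$, splitting each interval as evenly as possible until it is a singleton. The tree has $2H-1$ nodes. Each step belongs to at most $L$ nodes, and a parent is at most three times as long as its child.

For a node $I=[i,j]$, group the candidates by the vector $\lfloor V^r_{j+1}\rfloor\in\{0,\dots,H\}^S$. Choose one representative from each group without using $\mathcal D_1$. Let $r[I]$ be the representative of $r$. For a trajectory, define

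$$G_I^r=\sum_{h\in I}\Delta_h^r(s_h,a_h),\qquad T_I(r)=\mathbf 1\{G_I^{r[I]}>2\kappa|I|\},$$

$$\Phi(r)=\sum_h\min\{\Delta_h^r(s_h,a_h),7\kappa\}+21\kappa\sum_I|I|\,T_I(r).\tag{4}$$

The score $\widehat\Phi(r)$ is the average of $\Phi(r)$ over $\mathcal D_1$. Each interval has at most $(H+1)^S$ distinct tests, whatever its length.

**Proposition 4.1.** Fix $\mathcal D_2$ in the event $\mathcal E$ of Lemma A.1, and fix $r^\circ\in\mathcal R$. With probability at least $1-\delta/2$ over $\mathcal D_1$,

$$\langle d,\Delta^r\rangle\le2\widehat\Phi(r)+57\chi+3L\zeta\quad\text{for all }r\in\mathcal R,\tag{5}$$

$$\widehat\Phi(r^\circ)\le128L\langle d,\Delta^{r^\circ}\rangle+70\chi+42L\zeta.\tag{6}$$

*Proof.* See Appendix B.1.

### 4.2 Theoretical Analysis

**Theorem 4.2 (upper bound).** Under Assumption 3.1, with probability at least $1-\delta$, Algorithm 1 satisfies

$$\operatorname{SubOpt}(\widehat\pi)\lesssim L\iota^2\,\mathfrak R+L\sigma.$$

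*Proof.* See Appendix B.2.

**Theorem 4.3 (lower bound).** Let $S\ge4$, $A\ge2$, $H\ge8$ and $C\ge2$. For all $N_1,N_2$ and every learner, there is an instance with a deterministic optimal expert that satisfies Assumption 3.1 and has

$$\mathbb E\operatorname{SubOpt}(\widehat\pi)\gtrsim\mathfrak R.$$

*Proof.* See Appendix B.3.

Take $\sigma=0$ and $\delta=1/(2N_1)$ in Theorem 4.2. The failure event contributes at most $H/(2N_1)\le\mathfrak R$ to the expectation, which gives the following.

**Corollary 4.4.** In the range of Theorem 4.3, the minimax expected suboptimality for deterministic optimal experts is $\tilde\Theta(\mathfrak R)$. For $N_1\ge SH$,

$$\mathfrak R\asymp\begin{cases}SH^2/N_1,&N_2\le CN_1,\\ SH^2\sqrt{C/(N_1N_2)},&CN_1\le N_2\le CH^2N_1,\\ SH/N_1,&N_2\ge CH^2N_1.\end{cases}$$

For $S\le N_1\le SH$,

$$\mathfrak R=SH/N_1+\min\{H,\sqrt{CSH^3/N_2}\}.$$

**Remark 4.5.** In the last formula, the second term is the minimax rate of offline RL with every reward observed. For $N_1\gg SH$, the unlabeled data enter with a term smaller by the factor $\sqrt{SH/N_1}$.

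**Remark 4.6.** A learner who knows $P$ can simulate arbitrarily many trajectories of the uniform policy, for which $C\le A^H$. The known-transition setting of Rajaraman et al. (2021) is therefore the endpoint $N_2\to\infty$. Corollary 4.4 says how much data is needed to reach that endpoint, and what is achievable with less.

## 5 Conclusion

Pessimistic data sharing attains the minimax rate for imitating an optimal expert with the help of unlabeled data. When $N_1\ge SH$, that data begins to help at about $C$ trajectories per demonstration and removes compounding at about $CH^2$. Our guarantees concern finite MDPs, deterministic experts and a known coverage bound. We leave open efficient computation, the exact logarithmic factors, and the corresponding trade-off with kernel function approximation.

## Appendix A. The Empirical Model

For $Z\in[0,1]^S$, define at each $(h,s,a)$

$$m_h(s,a;Z)=\Big(|(\widehat P_h-P_h)Z|-\tfrac18\min\{\operatorname{Var}_{P_h}Z,\operatorname{Var}_{\widehat P_h}Z\}\Big)_+.$$

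Let $\varphi(x)=x-\theta x^2$ and $F=\varphi(V^*)$. Since $\theta\le1/(4H)$, we have $\varphi'\in[1/2,1]$ on $[0,H]$. In particular $0\le F\le H$.

**Lemma A.1.** There is an event $\mathcal E$, determined by $\mathcal D_2$ and of probability at least $1-\delta/2$, on which:

- (a) $d\le\omega n^+$. Consequently $d$ is an admissible $P$-flow and $\langle d,b\rangle\le\zeta/34$.
- (b) $\sum_s\max_a n_h^+(s,a)\,m_h(s,a;Z)\le17S\iota$ for all $h$ and all $Z\in[0,1]^S$.
- (c) $|(\widehat P-P)F|\le\theta\operatorname{Var}_P(V^*)+b$.

*Proof.* (a) Apply Lemma C.1 to the $SH$ triples $(h,s,\pi^E_h(s))$. Except with probability $SHe^{-\iota}$,

$$d\le C(2n+2\iota)/N_2\le\omega n^+.$$

Hence $\langle d,b\rangle\le SH\omega\iota/\theta=\zeta/34$.

(b) Fix $h$ and $Z$, and condition on all step-$h$ state-action pairs in $\mathcal D_2$. Their successors are then independent. Let $Y_s=\max_a n_h(s,a)\,m_h(s,a;Z)$. These variables are independent across $s$.

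Lemma C.2 and the inequality $\sqrt{2vx/n}\le v/8+4x/n$ give $\Pr(Y_s>7x)\le5Ae^{-x}$. Integrating, $\mathbb Ee^{Y_s/14}\le1+5A\le6A$. Therefore

$$\Pr\Big(\sum_sY_s>14(S\log(6A)+x)\Big)\le e^{-x}.$$

Take a union bound over $h$ and the $(N_2+1)^S$ vectors $Z$ with entries in $N_2^{-1}\mathbb Z$. Except with probability $\delta/4$, all these sums are at most $14S\iota$.

Rounding any $Z$ down to this grid changes $m_h$ by at most $2/N_2$. Since $\sum_s\max_an_h(s,a)\le N_2$, this adds at most 2 to the sum. Replacing $n$ by $n^+$ adds at most $S$. This proves (b).

(c) The function $F$ is nonrandom, and $\operatorname{Var}_P(F)\le\operatorname{Var}_P(V^*)$ because $\varphi$ is 1-Lipschitz. Except with probability $2SAHe^{-\iota}$, Bernstein's inequality gives at every visited triple

$$|(\widehat P-P)F|\le\theta\operatorname{Var}_P(V^*)+\frac{\iota}{2\theta n}+\frac{2H\iota}{3n}\le\theta\operatorname{Var}_P(V^*)+\frac{\iota}{\theta n}.$$

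The left side is always at most $H$. This covers the triples with $b=H$, including the unvisited ones.

The three failure probabilities sum to less than $\delta/2$. ∎

The remaining lemmas of this appendix hold on $\mathcal E$.

**Lemma A.2 (transfer between kernels).** Let $P',P''\in\{P,\widehat P\}$, and let $\mu$ be an admissible $P'$-flow with policy $\pi$. Let $0\le W\le B$, $W_{H+1}=0$ and $c\ge0$. Suppose that wherever $\mu$ has mass,

$$W_h(s)\le\sum_a\pi_h(a\mid s)(c+P''W)_h(s,a).$$

Then

$$X:=\langle\mu,|(\widehat P-P)W|\rangle\le\tfrac13\langle\mu,c\rangle+\tfrac16B\operatorname{leak}(\mu)+\tfrac43B\xi.$$

*Proof.* Admissibility and Lemma A.1(b), applied to $W_{h+1}/B$, give

$$X\le\frac{\langle\mu,\operatorname{Var}_{P'}W\rangle}{8B}+B\xi.$$

Apply (3) to $W^2$, and use $x^2-y^2\le2x(x-y)$ and the hypothesis:

$$\begin{aligned}\langle\mu,\operatorname{Var}_{P'}W\rangle&=\langle\mu,P'(W^2)-W^2\rangle+\langle\mu,W^2-(P'W)^2\rangle\\&\le B^2\operatorname{leak}(\mu)+2B(\langle\mu,c\rangle+X).\end{aligned}$$

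Substitute this into the first inequality and solve for $X$. ∎

**Lemma A.3 (a comparator flow).** There is an admissible $\widehat P$-flow $\mu^\circ\le2d$ with $\operatorname{leak}(\mu^\circ)\le4\xi/3$.

*Proof.* Write $d_h(s)=d_h(s,\pi_h^E(s))$. Going forward in $h$, put mass $\min\{\nu_h(s),2d_h(s)\}$ on the expert's action. This flow is admissible by Lemma A.1(a).

Call $(h,s)$ *saturated* if $\nu_h(s)>2d_h(s)$. Let $W_h(s)$ be the probability that $\pi^E$, run in $\widehat P$ from $(h,s)$, visits a saturated pair at step $h$ or later. Put

$$c_h(s)=W_h(s)-(\widehat PW)_h(s,\pi^E_h(s))\ge0.$$

Both $c$ and the leak vanish off saturated pairs. On saturated pairs, $W=1$ and $\mu^\circ=2d$. Thus (3) for $\mu^\circ$ gives

$$W_1(s_1)=2\langle d,c\rangle+\operatorname{leak}(\mu^\circ).$$

The flow $d$ has no leak, so (3) for $d$ and Lemma A.2 give

$$W_1(s_1)=\langle d,c\rangle+\langle d,(\widehat P-P)W\rangle\le\tfrac43\langle d,c\rangle+\tfrac43\xi.$$

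Comparing the two displays proves the claim. ∎

**Lemma A.4 (a reward that absorbs model error).** There is $r^\circ\in\mathcal R$, not depending on $\mathcal D_1$, such that

$$\langle d,\Delta^{r^\circ}\rangle\le2(\sigma+\zeta+\chi),\tag{7}$$

and every $\widehat P$-flow $\mu$ satisfies

$$\langle\mu,\Delta^*\rangle\le2\langle\mu,\Delta^{r^\circ}\rangle+4(\sigma+\zeta+\chi).\tag{8}$$

*Proof.* Write $v=\operatorname{Var}_P(V^*)$ and $t=\varphi(Q^*)-\widehat PF+b$. Since $PF=\varphi(PV^*)-\theta v$,

$$t=[\varphi(Q^*)-\varphi(PV^*)]+\theta v+(P-\widehat P)F+b.$$

The bracket lies in $[0,1]$, so Lemma A.1(c) gives $0\le t\le1+2\theta v+2b$. Let $r^\circ$ be $\min\{t,\lambda\}$ rounded down to $N_1^{-1}\mathbb Z$, and let $e=t-r^\circ\ge0$.

We first bound $\langle d,e\rangle$.

- If $N_1>SH$, then $v\le H^2/4$ and $\lambda=1+\theta H^2$ give $e\le2b+1/N_1$.
- If $N_1\le SH$, then $p=1$ and $e\le2b+1/N_1+2\theta v$. Since $V^*-PV^*\ge0$, applying (3) to $(V^*)^2$ and $V^*$ gives $\langle d,v\rangle\le2H\langle d,V^*-PV^*\rangle\le2H^2$. Hence $2\theta\langle d,v\rangle\le H\sqrt q\le\zeta/2$.

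In both cases $\langle d,e\rangle\le\zeta+\chi$.

By construction, $r^\circ-b+\widehat PF=\varphi(Q^*)-e\le F$. Backward induction in (2) gives $0\le V^{r^\circ}\le F\le H$, so $r^\circ\in\mathcal R$. Set

$$U=F-V^{r^\circ}\in[0,H],\qquad c=F-\varphi(Q^*)+e.$$

Then

$$U-\widehat PU=c-\Delta^{r^\circ},\qquad \Delta^*/2\le c\le\Delta^*+e.$$

As $\langle d,\Delta^*\rangle=\sigma$, we have $\langle d,c\rangle\le\sigma+\zeta+\chi$. Identity (3) for $d$, Lemma A.2 and (1) yield

$$\begin{aligned}U_1(s_1)+\langle d,\Delta^{r^\circ}\rangle&=\langle d,c\rangle+\langle d,(\widehat P-P)U\rangle\\&\le\tfrac43\langle d,c\rangle+\tfrac43H\xi\le2(\sigma+\zeta+\chi).\end{aligned}$$

This proves (7) and the same bound for $U_1(s_1)$. For a $\widehat P$-flow, (3) gives $\langle\mu,c-\Delta^{r^\circ}\rangle\le U_1(s_1)$. Together with $\Delta^*\le2c$, this proves (8). ∎

## Appendix B. Proofs of the Main Results

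### B.1 Proof of Proposition 4.1

The dataset $\mathcal D_2\in\mathcal E$ is fixed throughout. Until Step 3, probabilities and expectations refer to one expert trajectory in the true MDP. Write $G^r=G^r_{[H]}$, so that $\mathbb EG^r=\langle d,\Delta^r\rangle$.

**Lemma B.1 (drift inequality).** Let $I=[i,j]$, and let $W_i,\dots,W_{j+1}$ take values in a common interval of length $B$. Suppose that $\widehat PW\le W-x+y$ on $I$, with $x,y\ge0$. Then there is a random variable $R\ge0$ with $\mathbb ER\le3B\xi|I|/(2H)$ such that

$$\Pr\Big(\sum_{h\in I}x_h(s_h,a_h)>3\sum_{h\in I}y_h(s_h,a_h)+3B\iota+R\Big)\le2e^{-\iota}.$$

*Proof.* Shift $W$ and divide by $B$ to obtain $Z$ with values in $[0,1]$. Write $m_h=m_h(s_h,a_h;Z_{h+1})$. Lemma A.1(a,b) gives $\mathbb Em_h\le17\omega S\iota=\xi/(2H)$.

Let $\psi(z)=1+z-z^2/8$. On $[0,1]$ we have $\psi\in[1,2]$ and $\psi'\in[3/4,1]$. At $(s_h,a_h)$,

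$$\begin{aligned}P_h\psi(Z_{h+1})&=\psi(P_hZ_{h+1})-\tfrac18\operatorname{Var}_{P_h}Z_{h+1}\\&\le\psi(\widehat P_hZ_{h+1})+m_h\\&\le\psi(Z_h)+\frac{y_h}B-\frac{3x_h}{4B}+m_h\\&\le\psi(Z_h)\exp\Big(\frac{y_h}B-\frac{x_h}{3B}+m_h\Big).\end{aligned}$$

Hence

$$\psi(Z_h(s_h))\exp\sum_{i\le k<h}\Big(\frac{x_k}{3B}-\frac{y_k}B-m_k\Big)$$

is a supermartingale with initial value at most 2. Apply Markov's inequality at $h=j+1$, use $\psi\ge1$, and take $R=3B\sum_{h\in I}m_h$. ∎

We use this lemma in two ways.

First, let $r,r'$ be in the same group for $I=[i,j]$, and put $W=V^r-V^{r'}$. Then $\|W_{j+1}\|_\infty\le1$, and (2) gives $\|W_h\|_\infty\le\|W_{h+1}\|_\infty+\lambda$. We may therefore take $B=\min\{4\lambda|I|,2H\}$. Also by (2),

$$\widehat PW\le W-\Delta^r+(\Delta^{r'}+\lambda).$$

Thus, except with probability $2e^{-\iota}$,

$$G_I^r\le3G_I^{r'}+\kappa|I|+R_I,\qquad\text{where }\mathbb ER_I\le3\xi|I|.\tag{9}$$

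Second, take $W=V^r$, $B=H$, $x=\Delta^r$ and $y=b$. Except with probability $2e^{-\iota}$,

$$G^r\le\kappa H+R_0,\qquad\text{where }\mathbb ER_0\le3\langle d,b\rangle+\tfrac32H\xi\le\zeta.\tag{10}$$

**Step 1: the expected score bounds the expected gaps.** Fix $r$. Suppose that (10) holds, and that (9) holds with $r'=r[I]$ at every node. Call $I$ *flagged* if $T_I(r)=1$. An unflagged node satisfies

$$G_I^r\le7\kappa|I|+R_I.$$

If the root is flagged, (10) gives $G^r\le\Phi(r)+R_0$. Otherwise, partition $[H]$ into the maximal flagged nodes and the remaining singletons, which are unflagged.

- A maximal flagged node $I$ has an unflagged parent $I^+$. Gaps are nonnegative, so $G_I^r\le G_{I^+}^r\le21\kappa|I|+R_{I^+}$.
- An unflagged singleton satisfies $\Delta_h^r\le\min\{\Delta_h^r,7\kappa\}+R_{\{h\}}$.

Each $R_I$ is used at most twice. In either case,

$$G^r\le\Phi(r)+R_0+2\sum_IR_I.$$

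The excluded events have total probability at most $4He^{-\iota}$, and always $G^r\le2H^2$. They contribute at most $H/N_1\le\chi$ to $\mathbb EG^r$. Using $\sum_I|I|\le LH$ and $H\xi\le\zeta/4$, we obtain

$$\mathbb EG^r\le\mathbb E\Phi(r)+3L\zeta+\chi.\tag{11}$$

This is an inequality between expectations, so it holds for every $r$ without a union bound.

**Step 2: the reverse comparison.** Apply (9) with $r$ and $r[I]$ exchanged, and call the remainder $R'_I$. Outside the exceptional event, $T_I(r)=1$ implies $\kappa|I|\le3G_I^r+R'_I$. Therefore

$$\kappa|I|\,\mathbb ET_I(r)\le3\mathbb EG_I^r+3\xi|I|+2\kappa|I|e^{-\iota}.$$

Summing over the nodes gives

$$\mathbb E\Phi(r)\le64L\,\mathbb EG^r+21L\zeta+21\chi.\tag{12}$$

**Step 3: sampling.** Let $\widehat d$ be the empirical occupancy of $\mathcal D_1$. Apply the first inequality of Lemma C.1 with $u=\iota$ to the $SH$ expert triples. It gives $d\le2\widehat d+2\iota/N_1$ on these triples, which controls the first sum in (4) for all $r$ at once. Apply it also with $u=S\iota$ to the at most $2H(H+1)^S$ tests. For all $r$,

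$$\mathbb E\Phi(r)\le2\widehat\Phi(r)+\frac{14\kappa SH\iota}{N_1}+\frac{42\kappa LSH\iota}{N_1}\le2\widehat\Phi(r)+56\chi.$$

Apply the second inequality of Lemma C.1, with $u=\iota$, to each of the fewer than $3H$ summands of $\Phi(r^\circ)$, rescaled to $[0,1]$. This gives

$$\widehat\Phi(r^\circ)\le2\mathbb E\Phi(r^\circ)+28\chi.$$

The total failure probability is at most

$$(SH+3H)e^{-\iota}+2H(H+1)^Se^{-S\iota}\le\delta/2.$$

Combining these bounds with (11) and (12) proves (5) and (6). ∎

### B.2 Proof of Theorem 4.2

**Case $q\ge p$.** By Lemma C.1, with probability at least $1-\delta$, every pair $(h,s)$ absent from $\mathcal D_1$ has expert mass at most $2\iota/N_1$. The learner follows the expert until it reaches such a pair. Hence

$$\operatorname{SubOpt}(\widehat\pi)\le\sigma+H\min\{1,2\iota SH/N_1\}\le\sigma+2\iota\mathfrak R.$$

**Case $q<p$.** Work on $\mathcal E$ and on the event of Proposition 4.1, with $r^\circ$ from Lemma A.4. Together they have probability at least $1-\delta$.

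By Lemma A.3 and (5),

$$\Psi(\widehat\mu)\le\Psi(\mu^\circ)\le114\chi+7L\zeta.$$

Evaluate the maximum in $\Psi(\widehat\mu)$ at $r^\circ$, and use (6) and (7):

$$\langle\widehat\mu,\Delta^{r^\circ}\rangle+H\operatorname{leak}(\widehat\mu)\le4\widehat\Phi(r^\circ)+114\chi+7L\zeta.$$

To bound the right side, note that the term $\chi$ in (7) and (8) comes only from rounding, whose contribution to $\langle d,e\rangle$ is at most $H/N_1\le\chi/L$. The proof of Lemma A.4 therefore also gives $\langle d,\Delta^{r^\circ}\rangle\le2(\sigma+\zeta+\chi/L)$. With (6) and (8), we conclude that

$$\langle\widehat\mu,\Delta^*\rangle+H\operatorname{leak}(\widehat\mu)\lesssim\chi+L\zeta+L\sigma.\tag{13}$$

It remains to evaluate $\widehat\pi$ in the true MDP. The function $W=V^*-V^{\widehat\pi}$ takes values in $[0,H]$ and satisfies

$$W_h(s)=\sum_a\widehat\pi_h(a\mid s)(\Delta^*+PW)_h(s,a).$$

Identity (3) for $\widehat\mu$ and Lemma A.2 give

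$$\begin{aligned}\operatorname{SubOpt}(\widehat\pi)&\le\langle\widehat\mu,\Delta^*\rangle+\langle\widehat\mu,|(P-\widehat P)W|\rangle+H\operatorname{leak}(\widehat\mu)\\&\le\tfrac43\langle\widehat\mu,\Delta^*\rangle+\tfrac76H\operatorname{leak}(\widehat\mu)+\tfrac43H\xi.\end{aligned}$$

By (13) and (1), this is $\lesssim L\iota^2(SH/N_1+H\sqrt{pq})+L\sigma$. Since suboptimality never exceeds $H$, the theorem follows. ∎

### B.3 Proof of Theorem 4.3

We construct one family of instances for each term of $\mathfrak R$. All actions other than 1 are copies of action 2 and are identified with it. The expert's actions $z_{h,i}\in\{1,2\}$ at *decision states* $x_i$ are drawn independently and uniformly. Elsewhere the expert plays action 1.

Both arguments use the two-point bound. If flipping $z_{h,i}$ changes the law of the data by at most $3/8$ in total variation, then the learner's average probability of playing the wrong action at $(h,x_i)$ is at least $(1-3/8)/2\ge1/4$.

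**Unknown rewards.** This family follows the known-transition lower bound of Rajaraman et al. (2020). There are $S-1$ decision states and an initial state $o$. Regardless of the current state and action, the next state is each $x_i$ with probability

$$\alpha=\frac1{8\max\{N_1,S\}},$$

and is $o$ otherwise. The reward is 1 for playing $z_{h,i}$ at $(h,x_i)$ and 0 otherwise. The behavior policy is uniform on $\{1,2\}$.

The expert is optimal, Assumption 3.1 holds, and the law of $\mathcal D_2$ does not depend on $z$. Flipping one entry changes the law of $\mathcal D_1$ by at most $N_1\alpha\le1/8$. The average suboptimality is thus at least

$$(H-1)(S-1)\alpha/4\gtrsim\min\{H,SH/N_1\}.$$

**Unknown transitions.** Use an initial state $o$, absorbing states $g$ and $f$, and $S-3$ decision states. The reward is 1 at $g$ and 0 elsewhere. Put

$$T=\lfloor H/2\rfloor,\qquad \alpha=\frac p{8SH},\qquad \eta=\frac16\min\{1,\sqrt{q/p}\}.$$

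The transitions are as follows.

- At step 1, action 1 stays at $o$ and action 2 leads to $f$.
- At steps $2,\dots,T-1$, the state $o$ moves to each $x_i$ with probability $\alpha$ and otherwise stays, regardless of the action. From step $T$ on, it is absorbing.
- At $(h,x_i)$, action $z_{h,i}$ leads to $g$ with probability $1/2+\eta$. The other action does so with probability $1/2-\eta$. The remaining mass goes to $f$.

The expert is optimal. The behavior policy plays action 1 with probability $2/C$ at step 1. Afterwards it is uniform on $\{1,2\}$ at decision states and plays action 1 elsewhere. The ratio $d/d^b$ is $C/2$ at $o$, is $C$ at decision states, and is at most $C(1/2+\eta)$ at $g$ and $f$. So Assumption 3.1 holds.

Flip one entry $z_{h,i}$ with $3\le h\le T$. The demonstrations can be coupled to agree unless one of them visits $(h,x_i)$, which has probability at most $N_1\alpha\le1/8$. The Bernoulli divergence satisfies $\operatorname{kl}(\frac12+\eta,\frac12-\eta)\le16\eta^2$. By the chain rule, the divergence between the two laws of $\mathcal D_2$ is at most

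$$N_2\cdot\frac{2\alpha}C\cdot16\eta^2=\frac{4p\eta^2}q\le\frac19.$$

Pinsker's inequality bounds their total variation by $1/4$. The two-point bound therefore applies.

Changing the learner's first action to 1 cannot lower its value, so assume that it plays 1. It then reaches each $(h,x_i)$ with $3\le h\le T$ with probability at least $\alpha(1-SH\alpha)\ge\alpha/2$. A wrong action there loses $2\eta(H-h)\ge\eta H$. There are $(S-3)(T-2)\ge SH/32$ such pairs, so the average suboptimality is at least

$$\frac{SH}{32}\cdot\frac\alpha2\cdot\frac{\eta H}4\gtrsim H\sqrt{p\min\{p,q\}}.$$

The larger of the two lower bounds is $\gtrsim\mathfrak R$. ∎

## Appendix C. Concentration Lemmas

Let $X_1,\dots,X_n\in[0,1]$ be i.i.d., with mean $\bar x$, variance $v$ and sample mean $\widehat x$. Let $\widehat v=n^{-1}\sum_i(X_i-\widehat x)^2$.

**Lemma C.1.** For $u>0$, each of the inequalities

$$\bar x\le2\widehat x+2u/n,\qquad \widehat x\le2\bar x+u/n$$

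fails with probability at most $e^{-u}$.

*Proof.* On $[0,1]$, we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. Hence $\mathbb Ee^{-n\widehat x}\le e^{-n\bar x/2}$ and $\mathbb Ee^{n\widehat x}\le e^{2n\bar x}$. Apply Markov's inequality. ∎

**Lemma C.2 (Bernstein; Audibert et al., 2009, Theorem 1).** For $u>0$,

$$\Pr\Big(|\widehat x-\bar x|>\sqrt{2vu/n}+\frac{2u}{3n}\Big)\le2e^{-u},$$

$$\Pr\Big(|\widehat x-\bar x|>\sqrt{2\widehat vu/n}+\frac{3u}{n}\Big)\le3e^{-u}.$$
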